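# A Sharp Batch-Size Threshold for Stochastic Three-Operator Splitting under Minimum-Weight Constraints Arising from FLASH Radiotherapy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proton therapy plan is deliverable only if each spot weight is zero or at least a minimum value $\alpha$. Stochastic three-operator splitting (STOS) enforces this constraint by projection, and its existing theory gives stationary points when the gradient noise is driven to zero. Such points can be arbitrarily poor plans. We ask how the global quality of the plan depends on the batch size $b$, and find a sharp threshold
$$b_*=\Big(\frac{\gamma\sigma}{s_*\alpha}\Big)^2 .$$
Here $\gamma$ is the step size, $\sigma^2$ is the least coordinate variance of a sampled gradient, and $s_*\approx0.374$ is a universal constant. Below $b_*$, the unmodified algorithm obeys a global bound of the same form as in convex optimization, up to a term exponentially small in $b$. This holds even when the dose-rate constraints are imposed by exact projection. Above $b_*$, the algorithm can remain suboptimal for a time exponential in the dimension. For the minimum-weight problem alone, with gradient variance at least proportional to the loss, we determine the worst-case loss floor, including its constant. It grows linearly in $b$. On the same examples, the exact gradient and the usual variance-reduced estimators never leave the zero plan.

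**Keywords.** Nonconvex optimization · stochastic three-operator splitting · minimum monitor unit · batch size · dither

**AMS subject classifications.** 90C15 · 90C26 · 60E15 · 90C90

## 1 Introduction

### 1.1 Background

Bian, Liu, Zhang, Gao and Cai [2] formulate FLASH proton therapy planning as least squares over the intersection of two sets,
$$C=\big(\{0\}\cup[\alpha,\infty)\big)^n,\qquad D=\{x\in\mathbb R^n:Qx\ge l\}.$$
The set $C$ is the minimum-monitor-unit constraint. The polyhedron $D$ contains the dose and dose-rate constraints. They solve the problem with STOS, a stochastic version of Davis–Yin splitting [5].

Their analysis treats gradient noise as an error to be removed, either by taking the batch size equal to the number of iterations or by variance reduction. Its conclusion is stationarity. For the set $C$, this says little about the plan. The set has $2^n$ connected components, and a minimizer over any one of them is stationary. In the smoothed model of [2], even the plan $x=0$ is stationary.

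This leads to our question. *For which batch sizes does STOS find a plan that is nearly optimal among all supports?* We show that noise is needed for this, and we determine how much.

### 1.2 Model and Algorithm

We study
$$\min_{x\in\mathbb R^n}F(x)+\mathcal I_C(x)+H(x),\qquad H(x)=\frac1{2N}\sum_{i=1}^N(\langle a_i,x\rangle-d_i)^2, \tag{1}$$
where $\mathcal I_C$ is the indicator function of $C$ and $F$ is proper, closed and convex. The FLASH problem has $F=\mathcal I_D$. The smoothed model of [2] has $F=\frac\lambda2\operatorname{dist}^2(\cdot,D)$. The plain minimum-weight problem has $F=0$.

> **Algorithm 1 (STOS [2]).** Choose $\gamma>0$ and $x_0\in\mathbb R^n$. For $t=0,1,\dots$, set
> $$\begin{aligned}y_{t+1}&=\operatorname{prox}_{\gamma F}(x_t),\\ z_{t+1}&=\mathcal P_C\big(2y_{t+1}-x_t-\gamma\widetilde\nabla H(y_{t+1})\big),\\ x_{t+1}&=x_t+z_{t+1}-y_{t+1}.\end{aligned}$$

Here $\widetilde\nabla H$ is a gradient estimator, and $\mathcal P_C$ is the nearest-point projection with ties sent to zero:
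$$[\mathcal P_C(x)]_j=\alpha\,p(x_j/\alpha),\qquad p(v)=(v-1)_++1_{\{v>1/2\}}.$$
The formula displayed in [2, Section 4.1.2] leaves entries in $(\alpha/2,\alpha)$ unchanged. The projection raises them to $\alpha$.

### 1.3 Related work

For nonconvex proximal terms, the general theory of splitting concerns stationary points. Li and Pong [11] and Bian and Zhang [3] require a smooth $F$ and a step that is small relative to its smoothness constant, as does [2]. Atenas and Solodov [1] remove smoothness for locally Lipschitz, Clarke regular terms, using vanishing steps. In the stochastic setting, Yurtsever, Mangalick and Sra [18] allow a nonconvex $H$ with convex proximal terms. Xu, Jin and Yang [16] treat a nonconvex regularizer using large batches or variance reduction. Stochastic coordinate descent has also been used in practice for the constraint $C$ [4].

Global bounds for nonconvex projections are known for sparsity constraints, where they depend on a restricted condition number. The closest work in spirit is that of Liu and Barber [13], who characterize the worst case of a deterministic thresholding rule by one scalar. We also reduce the problem to one scalar, but ours depends on the law of the noise.

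It is classical that added noise, called dither, can remove the bias of a quantizer [12, 14]. Li et al. [10] prove global bounds for SGD with explicit stochastic rounding on a lattice. They also observe that nearest rounding stalls when the gradients have light tails. Kleinberg, Li and Yuan [9] explain escape from local minima by the smoothing effect of SGD noise. Batch-size thresholds for convex least squares [8] mark the end of parallel speedup, whereas ours concerns the attainable loss.

We know of no earlier threshold of this kind, and of no earlier global bound for STOS on (1).

### 1.4 Contributions

1. We show that minibatch noise removes the downward bias of $\mathcal P_C$, up to an exponentially small error, once its standard deviation exceeds $s_*\alpha$ by a fixed factor. Only a fourth-moment bound is needed (Theorem 3.2).

2. We prove a global rate for STOS below $b_*$, for every convex $F$ and every initial point. The bound involves no condition number, and the step size does not depend on $F$ (Theorem 3.4).

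3. We determine the loss floor at larger batch sizes when $F=0$ (Theorem 3.6). One family of examples shows that both this floor and the threshold $b_*$ are sharp, including their constants (Theorem 3.7).

**Notations and paper organization.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $v_+=\max\{v,0\}$, and $\mathbf 1$ for the all-ones vector. The letter $Z$ denotes a standard normal variable. Section 2 introduces the estimator and the constant $s_*$. Section 3 states the main results, Section 4 applies them to the FLASH model, and Section 5 concludes. The proofs are in Appendix A.

## 2 Notation and preliminaries

### 2.1 Minibatch Gradient Estimator

Let $(a,d)$ be uniformly distributed over the $N$ pairs $(a_i,d_i)$, and put $g(x)=(\langle a,x\rangle-d)a$. Unless stated otherwise, $\widetilde\nabla H(x)$ is the average of $b$ independent copies of $g(x)$, drawn afresh at each iteration. Define
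$$\Sigma=\mathbb E\,aa^\top,\qquad \beta=\|\Sigma\|,\qquad L=\max_i\|a_i\|^2,\qquad \sigma_j^2(x)=\operatorname{Var}g_j(x),$$
and write $\|w\|_\Sigma^2=\langle w,\Sigma w\rangle$. For all $y$ and $u$,
$$\sum_{j=1}^n\sigma_j^2(y)\le2LH(y),\qquad H(y)\le2H(u)+\|y-u\|_\Sigma^2. \tag{2}$$

### 2.2 Downward Bias of the Projection

**Definition 2.1 (Downward bias).** For an integrable real random variable $\xi$, let
$$\eta(\xi)=\sup_{v\in\mathbb R}\mathbb E\big[v+\xi-p(v+\xi)\big].$$

Thus $\eta(\xi)$ is the largest weight, in units of $\alpha$, that the projection can remove on average from an input perturbed by $\xi$. Put
$$\Phi_\xi(w)=\mathbb P(\xi\le w),\qquad \Psi_\xi(w)=\mathbb E(w-\xi)_+=\int_{-\infty}^w\Phi_\xi .$$

**Lemma 2.2.** *We have*
$$\eta(\xi)=\sup_{w\in\mathbb R}\big\{\Phi_\xi(w)-\Psi_\xi(w+\tfrac12)\big\}\in[0,\tfrac12]. \tag{3}$$
*Moreover:*

*(i) $\eta$ is invariant under shifts, and $\eta(\xi+\xi')\le\eta(\xi)$ if $\xi'$ is integrable and independent of $\xi$.*

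*(ii) If the conditional law of $\xi$ given some $\sigma$-field has zero bias outside an event of probability $\pi$, then $\eta(\xi)\le\pi/2$.*

*(iii) If $\xi$ has a symmetric unimodal density bounded by $1$, then $\eta(\xi)=0$.*

**Lemma 2.3 (The constant $s_*$).** *There is $s_*\in(1/3,\,1/\sqrt{2\pi}\,]$ such that, for $s>0$, we have $\eta(sZ)=0$ if and only if $s\ge s_*$. If $s>s_*$, then $\Phi_{sZ}(w)<\Psi_{sZ}(w+\frac12)$ for every $w$.*

Evaluating (3) numerically gives $s_*\approx0.374$. The proofs use only the bounds in Lemma 2.3. The finite threshold is a feature of the set $C$: for rounding to a lattice, no amount of Gaussian noise removes the bias exactly [12, 14].

## 3 Convergence analysis

**Assumption 3.1.**

(a1) $F$ is proper, closed and convex, and $0<\gamma\le1/\beta$.

(a2) There is $K\ge1$ such that $\mathbb E\big(g_j(x)-\mathbb Eg_j(x)\big)^4\le K\sigma_j^4(x)$ for all $j$ and all $x\in\operatorname{dom}F$.

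Condition (a2) always holds with $K=N$. The results are useful when $K$ is much smaller than $b$.

### 3.1 Bias of minibatch noise

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Let $X_1,\dots,X_b$ be i.i.d. and centered, with*
$$\mathbb EX_1^4\le K(\mathbb EX_1^2)^2<\infty,\qquad b\,\mathbb EX_1^2\ge(1+\varepsilon)s_*^2 .$$
*Then*
$$\eta(X_1+\dots+X_b)\le e^{-c_\varepsilon b/K}.$$

**Remark 3.3.** The order $b/K$ of the exponent is optimal. For $b\ge K\ge2$, take centered Bernoulli variables with parameter $1/K$. They satisfy the hypotheses. Evaluating (3) at the smallest value of their sum gives $\eta\ge\frac12(1-1/K)^b$.

The proof is in Appendix A.2. From now on, $c_\varepsilon$ denotes the constant of Theorem 3.2.

### 3.2 Convergence rates below the threshold

Define
$$\sigma^2=\inf_{x\in\operatorname{dom}F}\ \min_j\sigma_j^2(x),\qquad b_*=\Big(\frac{\gamma\sigma}{s_*\alpha}\Big)^2 .$$

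**Theorem 3.4.** *Suppose that Assumption 3.1 holds, $\varepsilon\in(0,1)$, and*
$$42\gamma L\le b\le\frac{b_*}{1+\varepsilon}.$$
*Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the iterates. Then, for every $x_0$ and every $u\in\mathbb R^n_+\cap\operatorname{dom}F$,*
$$\mathbb E\big[F(y_\tau)+H(z_\tau)\big]\le F(u)+H(u)+\frac{\|x_0-u\|^2}{2\gamma T}+\mathcal E(u), \tag{4}$$
*where*
$$\mathcal E(u)=\frac{28\gamma L}{b}H(u)+\frac{\alpha\|u\|_1}{\gamma}e^{-c_\varepsilon b/K}.$$
*Suppose in addition that some $q\in\partial F(u)$ satisfies*
$$\nabla H(u)+q\ge0,\qquad\langle\nabla H(u)+q,u\rangle=0. \tag{5}$$
*Then*
$$\mathbb E\|z_\tau-y_\tau\|^2\le\frac{4\|x_0-u-\gamma q\|^2}{T}+8\gamma\,\mathcal E(u). \tag{6}$$

**Remark 3.5.** Every $z_t$ lies in $C$, while $u$ may be any nonnegative point of $\operatorname{dom}F$, including a global minimizer of (1). Condition (5) is the optimality condition of the convex relaxation, in which $C$ is replaced by $\mathbb R^n_+$.

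The first term of $\mathcal E$ is the usual error of constant-step SGD on a convex problem, and $b\gtrsim\gamma L$ is the usual stability condition. The nonconvexity enters only through the upper limit on $b$ and the exponential term.

### 3.3 The loss floor above the threshold

In least squares, a larger residual typically produces more noise. A batch that is too large near the optimum may therefore be small enough far from it. We quantify this by assuming, for some $\nu>0$, that
$$\sigma_j^2(x)\ge2\nu H(x)\qquad\text{for all }j\text{ and all }x\in C. \tag{7}$$
For orientation, centered jointly Gaussian data satisfy $\sigma_j^2=2\Sigma_{jj}H+(\partial_jH)^2$. In that case (7) holds with $\nu=\min_j\Sigma_{jj}$, however ill-conditioned $\Sigma$ is.

Under (7), the noise in each coordinate of the step has standard deviation above $s_*\alpha$ whenever the loss exceeds
$$H_b=\frac{s_*^2\alpha^2}{2\nu\gamma^2}\,b .$$

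**Theorem 3.6.** *Let $F=0$, $x_0\in C$ and $\varepsilon\in(0,1)$, and suppose that Assumption 3.1 and (7) hold. Let $u$ minimize $H$ over $\mathbb R_+^n$, and put $\Lambda=\max\{H(u),H_b\}$. Assume that*
$$b\ge\max\Big\{\frac{112\gamma L}{\varepsilon},\ \frac K{c_\varepsilon}\log\Big(1+\frac{\|u\|_1}{n\alpha}\Big)\Big\}.$$
*Then $x_t\in C$ for all $t$, and $T_\varepsilon=\inf\{t\ge0:H(x_t)\le(1+\varepsilon)\Lambda\}$ satisfies*
$$\mathbb ET_\varepsilon\le\frac{\|x_0-u\|^2+2\gamma\big(H(x_0)-H(u)\big)}{\gamma\varepsilon\Lambda}.$$

Theorems 3.4 and 3.6 are proved in Appendix A.3. The next theorem, proved in Appendix A.4, shows that both are sharp.

**Theorem 3.7.** *For every $\varepsilon\in(0,1)$ there are $M,c>0$ with the following property. Let $\alpha,\beta,\gamma>0$ and*
$$\gamma\beta\le1,\qquad 0\le\theta\le1-\varepsilon,\qquad n\ge M,\qquad b\ge Mn .$$
*Put $F=\frac\lambda2\operatorname{dist}^2(\cdot,\mathbb R\mathbf 1)$ with $\lambda=1/\gamma-\beta$, so that $F=0$ when $\gamma\beta=1$. Then there are data $(a_i,d_i)$ such that:*

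*(i) $\|\Sigma\|=\beta$ and $L\le4n\beta$. Condition (a2) holds with an absolute constant $K$, and (7) holds on all of $\mathbb R^n$ with $\nu=(1-2/n)\beta$.*

*(ii) $H$ attains its minimum over $\mathbb R^n$ at a point $u\in C\cap\mathbb R\mathbf 1$, with $H(u)=\theta H_b$ and $\|u\|_1\le M\alpha b/(\gamma\beta)$.*

*(iii) STOS with batch size $b$ and $x_0=0$ satisfies, for every $T$,*
$$\mathbb P\Big(\min_{1\le t\le T}H(z_t)<(1-\varepsilon)H_b\Big)\le Te^{-cn}.$$

*(iv) STOS with $x_0=0$ and the exact gradient has $z_t=0$ for all $t$, and $H(0)\ge(1-\varepsilon)H_b$. The same holds for SAG, SAGA, SVRG and SARAH, as defined in [2, Section 2.2], with any batch size and with their stored gradients initialized at $0$.*

**Remark 3.8.** Fix $\alpha,\beta,\gamma$, take $b=n^2$, and let $n\to\infty$. Then $H_b$ has order $n^2$ and $\|u\|^2=O(n^3)$. Three conclusions follow.

1. *The threshold is sharp.* Take $\varepsilon<1/2$ and $\theta=1-2\varepsilon$. Since $\sigma^2\ge2\nu H(u)$, we have $b\le b_*/(1-2\varepsilon)$. For $T=n^2$, the right side of (4) is $(1-2\varepsilon+o(1))H_b$, whatever the positive constants in $\mathcal E$. The left side is at least $(1-\varepsilon-o(1))H_b$. Thus Theorem 3.4 fails if $b_*$ is multiplied by any constant greater than one.

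2. *The floor is sharp.* For $\gamma\beta=1$ and large $n$, the examples satisfy all the hypotheses of Theorem 3.6. Hence no time bound polynomial in the problem parameters holds if $H_b$ is multiplied by a constant less than one.

3. *Variance reduction can lose an arbitrary factor.* Take $\gamma\beta=1$ and a small $\theta>0$. With batch size $\lfloor\theta b\rfloor$, Theorem 3.6 gives a $(1+\varepsilon)$-optimal plan in $O(n)$ expected iterations from $x_0=0$. On the same instance, batch size $b$ stays a factor $(1-\varepsilon)/\theta$ above the optimum for exponentially long. The variance-reduced methods do so forever.

## 4 Application to FLASH proton radiotherapy

The smoothing in [2] is motivated by the limit $\gamma\lambda\to\infty$, but the analysis there needs $\gamma\lambda$ to be small. Theorem 3.4 covers every $\lambda$, and also the exact constraint $F=\mathcal I_D$.

**Corollary 4.1.** *Let $F=\mathcal I_D$ with $C\cap D\ne\emptyset$, and let $\mathrm{OPT}$ be the optimal value of (1). Suppose that Assumption 3.1 holds and $\max\{42\gamma L,\,b_*/2\}\le b\le2b_*/3$. Let $u$ minimize $H$ over $\mathbb R^n_+\cap D$, and put*
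$$\Delta=\frac{9L\,\mathrm{OPT}}{\sigma^2}\,\alpha^2+\alpha\|u\|_1e^{-c_{1/2}b/K}.$$
*Then $z_\tau\in C$ and*
$$\mathbb EH(z_\tau)\le\mathrm{OPT}+\frac\Delta\gamma+O(1/T),\qquad \mathbb E\operatorname{dist}^2(z_\tau,D)\le8\Delta+O(1/T).$$

*Proof.* The relaxation is a feasible convex quadratic program that is bounded below. Hence $u$ and a multiplier satisfying (5) exist. Apply Theorem 3.4 with $\varepsilon=1/2$, using $y_t\in D$, $H(u)\le\mathrm{OPT}$ and $56s_*^2<9$. ∎

The condition $\sigma>0$ has a simple meaning. Each $\sigma_j^2$ is a nonnegative quadratic, so it attains its minimum over $\mathbb R^n$. If spot $j$ misses some voxel, then $\sigma_j(x)=0$ forces a zero residual in every voxel that the spot reaches. Thus $\sigma>0$ if each spot misses a voxel and the prescription cannot be met exactly along any spot's path.

When the sampling noise is too small, it can be supplied by hand. Take
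$$\widetilde\nabla H(y_{t+1})=\nabla H(y_{t+1})+\frac\alpha\gamma U_t\mathbf 1,$$
with independent scalars $U_t$ uniform on $[-\frac12,\frac12]$. Lemmas 2.2(iii), A.1 and A.2 then give (4) under (a1) alone, with $\mathcal E(u)$ replaced by $3n\alpha^2/(4\gamma)$.

## 5 Conclusion

Under a minimum-weight constraint, the global behavior of STOS depends on whether the noise in its step exceeds $s_*\alpha$. This gives a sharp upper limit on the batch size, and a worst-case loss floor proportional to the batch size beyond it.

These results describe the algorithm. They do not show that it outperforms solving the relaxation and rounding at random. The plans satisfy the minimum-weight constraint exactly and the constraints in $D$ approximately. The extremal examples have signed entries and exponentially many rows, so a particular dose matrix may tolerate larger batches. We have not run clinical experiments, and our sampling is independent, whereas the experiments in [2] use a shuffled partition.

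## Appendix A Proofs of main theorems

### A.1 Basic Lemmas

*Proof of Lemma 2.2.* We have $v-p(v)=1_{\{v\le1/2\}}-(1-v)_+\le\frac12$. Substituting $w=\frac12-v$ in Definition 2.1 gives the formula in (3). Letting $w\to-\infty$ shows that $\eta\ge0$. Shift invariance is immediate. The other claims in (i) and (ii) follow by conditioning, for each fixed $v$.

For (iii), we may take the center of symmetry to be $0$. If $w\ge0$, the density bound and Jensen's inequality give
$$\Phi_\xi(w)\le w+\tfrac12\le\Psi_\xi(w+\tfrac12).$$
If $w\le0$ and $t\ge0$, the density at $w+t$ is at least the density at $w-t$. Hence $\Phi_\xi(w+t)+\Phi_\xi(w-t)\ge2\Phi_\xi(w)$. Integrating over $t\in[0,\frac12]$ gives $\Psi_\xi(w+\frac12)\ge\Phi_\xi(w)$. ∎

*Proof of Lemma 2.3.* Consider the set of $s>0$ with $\eta(sZ)=0$. It is closed in $(0,\infty)$, because the expression in (3) is continuous in $s$ for each $w$. It is upward closed by Lemma 2.2(i), and it contains $1/\sqrt{2\pi}$ by Lemma 2.2(iii). It does not contain $1/3$, since
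$$\Phi_{Z/3}(\tfrac16)=\mathbb P(Z\le\tfrac12)>0.69,\qquad\Psi_{Z/3}(\tfrac23)=\tfrac23+\tfrac13\mathbb E(Z-2)_+<0.67 .$$
This proves the first claim.

The function $w\mapsto\Psi_{s_*Z}(w+\frac12)-\Phi_{s_*Z}(w)$ is continuous, nonnegative and not identically zero. For $s>s_*$, the corresponding function is its convolution with a Gaussian density, and so is everywhere positive. ∎

**Lemma A.1.** *Let $\xi$ be centered with variance $s^2$, let $v\in\mathbb R$ and $u\ge0$, and put $z=p(v+\xi)$. Then*
$$\mathbb E(z-v)(z-u)\le s^2+\frac s2+\frac12+\eta(\xi)u .$$
*If $s\ge1/3$, the right side is at most $7s^2+\eta(\xi)u$.*

*Proof.* Write
$$(z-v)(z-u)=(z-v-\xi)z+\xi z+u(v-z).$$
The first term vanishes unless $v+\xi\in(\frac12,1)$, and then it is at most $\frac12$. The last term has mean at most $\eta(\xi)u$. For the middle term, $z=(v+\xi)_++e$ with $|e|\le\frac12$, so
$$\mathbb E\,\xi z=\mathbb E\,\xi\big((v+\xi)_+-v_+\big)+\mathbb E\,\xi e\le s^2+\frac s2 .$$
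If $s\ge1/3$, then $s/2\le3s^2/2$ and $1/2\le9s^2/2$. ∎

For one iteration, abbreviate $(x,y,z,x^+)=(x_t,y_{t+1},z_{t+1},x_{t+1})$ and put
$$v=2y-x-\gamma\nabla H(y).$$
The next lemma is the standard one-step estimate of the convex theory (compare [5, 17]), with the contribution of the projection left explicit.

**Lemma A.2.** *Under (a1), every $u\in\mathbb R^n_+\cap\operatorname{dom}F$ satisfies*
$$\begin{aligned}&\gamma\big[F(y)+H(z)-F(u)-H(u)\big]+\frac\gamma2\|y-u\|_\Sigma^2\\&\qquad\le\frac12\|x-u\|^2-\frac12\|x^+-u\|^2+\langle z-v,z-u\rangle.\end{aligned} \tag{8}$$
*If $q\in\partial F(u)$ satisfies (5) and $x^*=u+\gamma q$, then*
$$\frac18\|z-y\|^2+\frac\gamma3\|y-u\|_\Sigma^2\le\frac12\|x-x^*\|^2-\frac12\|x^+-x^*\|^2+\langle z-v,z-u\rangle. \tag{9}$$

*Proof.* Let $h=x-y\in\gamma\partial F(y)$. For any vector $q$, with $x^*=u+\gamma q$, we have
$$x^+-x=z-y,\qquad x^+-x^*=z-u+h-\gamma q,\qquad z-v=z-y+h+\gamma\nabla H(y).$$
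Expanding $\langle x^+-x,x^+-x^*\rangle$ in two ways gives
$$\begin{aligned}&\tfrac12\|z-y\|^2+\langle h-\gamma q,y-u\rangle+\gamma\langle\nabla H(y)+q,z-u\rangle\\&\qquad=\tfrac12\|x-x^*\|^2-\tfrac12\|x^+-x^*\|^2+\langle z-v,z-u\rangle.\end{aligned} \tag{10}$$

For (8), take $q=0$ in (10). Convexity gives $\langle h,y-u\rangle\ge\gamma(F(y)-F(u))$. Since $H$ is quadratic,
$$\langle\nabla H(y),z-u\rangle=H(z)-H(u)+\tfrac12\|y-u\|_\Sigma^2-\tfrac12\|z-y\|_\Sigma^2 .$$
Now use $\gamma\|z-y\|_\Sigma^2\le\|z-y\|^2$.

For (9), monotonicity of $\partial F$ gives $\langle h-\gamma q,y-u\rangle\ge0$. Condition (5) and $z\ge0$ give $\langle\nabla H(u)+q,z-u\rangle\ge0$. Finally, by Young's inequality,
$$\langle\nabla H(y)-\nabla H(u),z-u\rangle=\|y-u\|_\Sigma^2+\langle\Sigma(y-u),z-y\rangle\ge\tfrac13\|y-u\|_\Sigma^2-\tfrac38\|z-y\|_\Sigma^2 .$$
Substitute these bounds in (10) and use $\gamma\beta\le1$. ∎

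### A.2 Bias of minibatch noise

Normal approximation alone gives an error that decays only as a power of $b$. To do better, we treat small and large summands separately. The tail estimate in the first lemma is the zero-bias argument of [7]. The second lemma uses the resampling pair familiar from Stein's method [6].

**Lemma A.3.** *For each $s>s_*$ there is $\delta>0$ with the following property. If $S$ is a finite sum of independent centered variables $X_k$ with $|X_k|\le\delta$, and $\operatorname{Var}S\ge s^2$, then $\eta(S)=0$.*

*Proof.* Take $\delta\le1/16$. By Lemma 2.2(i), we may discard summands until $s^2\le\operatorname{Var}S\le s^2+\delta^2$. Put $W=32(s^2+1)$. We verify $\Phi_S(w)\le\Psi_S(w+\frac12)$ in three ranges.

*The range $w\ge\frac12$.* Jensen's inequality gives $\Psi_S(w+\frac12)\ge w+\frac12\ge1$.

*The range $w\le-W$.* Let $f(t)=(w+\frac18-t)_+$ and $S_k=S-X_k$. The function $f$ is $1$-Lipschitz, and $f(S)=f(S_k)=0$ when $S_k>w+\frac18+\delta$. By independence,
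$$\begin{aligned}\mathbb E[-X_kf(S)]&=\mathbb E\big[-X_k\big(f(S)-f(S_k)\big)\big]\\&\le\mathbb EX_k^2\cdot\mathbb P(S_k\le w+\tfrac18+\delta)\le\mathbb EX_k^2\cdot\Phi_S(w+\tfrac14).\end{aligned}$$
The variable $-Sf(S)$ is nonnegative, and it is at least $W/8$ on $\{S\le w\}$. Summing over $k$ gives
$$\frac W8\,\Phi_S(w)\le(s^2+1)\,\Phi_S(w+\tfrac14)\le4(s^2+1)\,\Psi_S(w+\tfrac12),$$
which is the required inequality.

*The range $-W\le w\le\frac12$.* Take any sequence of such sums with $\delta\to0$. By the Lindeberg theorem, it converges in law to $sZ$. The distribution functions converge uniformly, since the limit is continuous. The functions $\Psi_S$ converge pointwise because the second moments are bounded, and uniformly on compact sets because they are $1$-Lipschitz. By Lemma 2.3, $\Psi_{sZ}(w+\frac12)-\Phi_{sZ}(w)$ has a positive minimum on $[-W,\frac12]$. Hence the inequality holds in this range for all sufficiently small $\delta$. ∎

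**Lemma A.4.** *Let $Y_1,\dots,Y_m$ be i.i.d. and integrable, with $\mathbb P(Y_1\ge8)\ge\frac14$ and $\mathbb P(Y_1\le-8)\ge\frac14$. Then $S=\sum_kY_k$ satisfies $\eta(S)\le\frac12e^{-m/32}$.*

*Proof.* Replace a uniformly chosen summand by an independent copy. The new sum $S'$ has the same law as $S$.

By Hoeffding's inequality, with probability at least $1-e^{-m/32}$ there are at least $m/8$ indices with $Y_k\ge8$. Given any such sample, $S'\le S-16$ with probability at least $\frac18\cdot\frac14$. Therefore
$$\Phi_S(w-16)\ge\tfrac1{32}\big(\Phi_S(w)-e^{-m/32}\big).$$
It follows that
$$\Psi_S(w+\tfrac12)\ge\tfrac12\Phi_S(w)+16\,\Phi_S(w-16)\ge\Phi_S(w)-\tfrac12e^{-m/32}.\qquad∎$$

*Proof of Theorem 3.2.* Write $X=X_1$, $\varsigma^2=\mathbb EX^2$ and $S=\sum_kX_k$. Choose $\theta\in(0,\frac14)$ such that
$$(1-\theta)(1-2\theta)(1+\varepsilon)\ge1+\varepsilon/2 .$$
Let $\delta$ be given by Lemma A.3 for $s^2=(1+\varepsilon/2)s_*^2$. Both $\theta$ and $\delta$ depend only on $\varepsilon$. Put $R=\varsigma\sqrt{K/\theta}$.

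*Case 1: $2R\le\delta$.* The fourth-moment bound gives
$$\pi:=\mathbb P(|X|>R)\le\theta^2/K\le\theta/4,\qquad\mathbb E\big[X^21_{\{|X|>R\}}\big]\le\theta\varsigma^2 .$$
Since $X$ is centered, Cauchy–Schwarz gives $\big(\mathbb E[X1_{\{|X|\le R\}}]\big)^2\le\pi\theta\varsigma^2$. Hence
$$\operatorname{Var}\big(X\,\big|\,|X|\le R\big)\ge(1-\theta)\varsigma^2-\frac{\pi\theta\varsigma^2}{(1-\pi)^2}\ge(1-2\theta)\varsigma^2 .$$

Condition on the set of indices with $|X_k|>R$ and on the values at those indices. The other summands remain independent, and after centering they are bounded by $2R\le\delta$. If at most $\theta b$ indices are exceptional, the conditional variance of $S$ is at least $s^2$. The conditional bias is then zero by Lemma A.3.

By Hoeffding's inequality, more than $\theta b$ indices are exceptional with probability at most $e^{-\theta^2b}$. Lemma 2.2(ii) gives $\eta(S)\le e^{-\theta^2b}$.

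*Case 2: $2R>\delta$.* Now $K\varsigma^2>\theta\delta^2/4$. Let $C_0\ge1$ and $k=\lceil C_0K\rceil$, and put $Y=X_1+\dots+X_k$. Then $\operatorname{Var}Y\ge C_0\theta\delta^2/4$. Since $\mathbb E|X|^3\le\sqrt K\varsigma^3$, the Berry–Esseen theorem gives
$$\sup_w\big|\Phi_Y(w)-\Phi_{\sqrt k\varsigma Z}(w)\big|\le\sqrt{K/k}\le C_0^{-1/2}.$$
For $C_0$ large enough, depending only on $\varepsilon$, the variable $Y$ therefore satisfies the hypotheses of Lemma A.4.

Form $\lfloor b/k\rfloor$ groups of $k$ summands, and discard the rest by Lemma 2.2(i). Then
$$\eta(S)\le\tfrac12e^{-\lfloor b/k\rfloor/32}\le e^{-b/(64C_0K)}.$$
When $b<k$, the first inequality is simply (3). The theorem follows with $c_\varepsilon=\min\{\theta^2,1/(64C_0)\}$. ∎

### A.3 Convergence rates

Let $\mathbb E_t$ denote expectation conditional on the first $t$ iterations. Given those iterations, $y$ and $v$ are fixed, and
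$$z=\mathcal P_C(v+\xi),\qquad \xi=\gamma\big(\nabla H(y)-\widetilde\nabla H(y)\big).$$
Each $\xi_j/\alpha$ is a sum of $b$ i.i.d. centered variables with total variance $\gamma^2\sigma_j^2(y)/(\alpha^2b)$. Suppose that
$$\frac{\gamma^2\sigma_j^2(y)}{\alpha^2b}\ge(1+\varepsilon)s_*^2\qquad\text{for all }j. \tag{11}$$
Apply Theorem 3.2 and Lemma A.1 to each coordinate, and sum using (2). For every $u\ge0$, this gives
$$\mathbb E_t\langle z-v,z-u\rangle\le\frac{14\gamma^2L}{b}H(y)+\alpha\|u\|_1e^{-c_\varepsilon b/K}. \tag{12}$$
No independence between coordinates is used.

*Proof of Theorem 3.4.* Since $y\in\operatorname{dom}F$ and $b\le b_*/(1+\varepsilon)$, condition (11) holds at every iteration. By (12), the second inequality in (2), and $b\ge42\gamma L$,
$$\mathbb E_t\langle z-v,z-u\rangle\le\gamma\,\mathcal E(u)+\frac\gamma3\|y-u\|_\Sigma^2 .$$
The last term is absorbed by the left side of (8), and also by that of (9). Take expectations and sum over $t=0,\dots,T-1$. The squared distances telescope, giving (4) and (6). ∎

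*Proof of Theorem 3.6.* Since $F=0$, we have $y_{t+1}=x_t$ and $x_{t+1}=z_{t+1}\in C$. Define
$$V_t=\tfrac12\|x_t-u\|^2+\gamma\big(H(x_t)-H(u)\big)\ge0 .$$
On $\{t<T_\varepsilon\}$ we have $H(x_t)>(1+\varepsilon)\Lambda\ge(1+\varepsilon)H_b$, so (7) implies (11). The assumptions on $b$ give
$$\frac{14\gamma L}{b}\le\frac\varepsilon8,\qquad\|u\|_1e^{-c_\varepsilon b/K}\le n\alpha .$$
Thus (8) and (12) yield, on this event,
$$\mathbb E_tV_{t+1}\le V_t-\gamma\big[(1-\tfrac\varepsilon8)H(x_t)-H(u)\big]+n\alpha^2\le V_t-\tfrac34\gamma\varepsilon\Lambda+n\alpha^2 .$$

Since $H(x_t)>0$, comparing (2) and (7) shows that $n\nu\le L$. Therefore
$$\gamma\varepsilon\Lambda\ge\frac{s_*^2\alpha^2\varepsilon b}{2\nu\gamma}\ge56s_*^2n\alpha^2\ge4n\alpha^2 .$$
Hence $\mathbb E_tV_{t+1}\le V_t-\gamma\varepsilon\Lambda/2$ on $\{t<T_\varepsilon\}$. Summing gives $\frac12\gamma\varepsilon\Lambda\,\mathbb E\min\{T,T_\varepsilon\}\le V_0$. Now let $T\to\infty$. ∎

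### A.4 Sharpness of the threshold

*Proof of Theorem 3.7.* We build an instance in which every coordinate is offered the same value before the noise is added. The downward bias then cancels the descent of the loss along $\mathbf 1$.

By rescaling $x$ and the $d_i$, assume that $\alpha=1$. For $x\in\mathbb R^n$, write $\bar x=\frac1n\sum_jx_j$ and $x^\perp=x-\bar x\mathbf 1$. The constant $M\ge8/\varepsilon$ will be increased finitely many times, depending only on $\varepsilon$.

**Step 1: Constants.** Put $s=s_*\sqrt{1-\varepsilon/2}$. By Lemma 2.3, there is $v_0$ with $\mathbb E\,p(v_0+sZ)<v_0$. For $\ell\ge1$, the function
$$p_\ell(v)=(v-1)_++\min\big\{1,\big(1+\ell(v-\tfrac12)\big)_+\big\}$$
is $\ell$-Lipschitz and at least $p$. As $\ell\to\infty$, it decreases to $p$ away from $v=\frac12$. Fix $\ell$ so that
$$5\delta:=v_0-\mathbb E\,p_\ell(v_0+sZ)>0 .$$
Then $v_0\ge5\delta$, and (3) gives $\delta\le\frac1{10}<s$. Set
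$$B=2(v_0+2),\qquad\mu=\frac{\delta}{\ell(v_0+B+1)}.$$
All these constants depend only on $\varepsilon$.

**Step 2: The data.** Every row has the same prescription $d$. Put
$$d=\frac{s\sqrt b}{\gamma\sqrt\beta},\qquad m=\frac\delta{\gamma d}.$$
Then $m^2=\delta^2\beta/(s^2b)\le\beta/n$. With $\nu=(1-2/n)\beta$,
$$\frac{d^2}2=\Big(1-\frac\varepsilon2\Big)\Big(1-\frac2n\Big)H_b\ge\Big(1-\frac{3\varepsilon}4\Big)H_b. \tag{13}$$
Define $\kappa\in(0,1]$ by $(1-\kappa^2)d^2/2=\theta H_b$. By (13), $\kappa^2\ge\varepsilon/4$.

Let $\omega_0,\dots,\omega_n$ be independent and uniform on the list $(-\sqrt3,0,0,0,0,\sqrt3)$. Their first four moments agree with those of $Z$. With $\omega=(\omega_1,\dots,\omega_n)$, define
$$\chi=\kappa+\sqrt{1-\kappa^2}\,\omega_0,\qquad a=\sqrt\beta\,\omega^\perp+m\chi\mathbf 1 .$$
This specifies $N=6^{n+1}$ rows, counted with repetition. We have $\mathbb E\chi=\kappa$, $\mathbb E\chi^2=1$ and $|\chi|\le2$. Hence
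$$\Sigma x=\beta x^\perp+m^2n\bar x\mathbf 1,\qquad H(x)=\frac\beta2\|x^\perp\|^2+\frac12(mn\bar x-\kappa d)^2+\theta H_b. \tag{14}$$
In particular, $\|\Sigma\|=\beta$ and $\|a\|^2\le3n\beta+4\beta\le4n\beta$. The minimizer of $H$ is
$$u=\frac{\kappa d}{mn}\mathbf 1=\frac{\kappa s^2b}{\delta\gamma\beta n}\mathbf 1 .$$
For large $M$, its entries are at least $1$ and $\|u\|_1\le Mb/(\gamma\beta)$. This proves (ii).

To finish (i), fix $j$ and $x$. Write the $j$th entry of $a$ as $U+m\kappa$, and write $\langle a,x\rangle-d=V+r$. Here $U$ and $V$ are linear forms in $\omega_0,\dots,\omega_n$, and $r$ is a constant. We have $\mathbb EU^2\ge(1-1/n)\beta$ and $\mathbb EV^2+r^2=2H(x)$. The Gaussian formulas for moments of order at most four give
$$\begin{aligned}\sigma_j^2(x)&=\mathbb EU^2\,(\mathbb EV^2+r^2)+(\mathbb EUV+m\kappa r)^2+m^2\kappa^2(\mathbb EV^2-r^2)\\&\ge2(\mathbb EU^2-m^2)H(x)\ge2\nu H(x).\end{aligned}$$

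Since the $\omega_k$ are independent and bounded, with mean zero and variance one, the $L^8$ norm of any affine function of them is at most an absolute constant times its $L^2$ norm. By Cauchy–Schwarz,
$$\mathbb E(g_j-\mathbb Eg_j)^4\le16\,\mathbb Eg_j^4\le C_1\beta^2H(x)^2$$
with $C_1$ absolute. As $\nu\ge\beta/2$, condition (a2) holds with $K=C_1$.

**Step 3: One iteration.** We have $y=\bar x\mathbf 1+x^\perp/(1+\gamma\lambda)$ and $1+\gamma\lambda=2-\gamma\beta$. Together with (14), this gives
$$2y-x-\gamma\Sigma y=(1-\gamma m^2n)\bar x\mathbf 1,\qquad x^+=\frac{\gamma\lambda}{1+\gamma\lambda}x^\perp+z. \tag{15}$$

Let hats denote batch averages, with $\widehat\Sigma$ the average of $aa^\top$. Then $\widetilde\nabla H(y)=\widehat\Sigma y-d\,\widehat a$. Put
$$\zeta=s\sqrt b\,\widehat\omega,\qquad\rho=\gamma(\Sigma-\widehat\Sigma)y-\bar\zeta\mathbf 1 .$$
Since $\gamma d\,\widehat a=\zeta^\perp+\delta\widehat\chi\mathbf 1$, we obtain
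$$z_j=p\big((1-\gamma m^2n)\bar x+\delta\widehat\chi+\zeta_j+\rho_j\big). \tag{16}$$

**Step 4: Good batches.** Call a batch good if
$$\frac1n\sum_jp_\ell(v_0+\zeta_j)\le v_0-3\delta,\qquad|\bar\zeta|\le\mu,\qquad\|\zeta\|\le\sqrt n,\qquad\|\widehat\Sigma-\Sigma\|\le\mu\beta .$$
These conditions do not depend on the iterate.

The $\zeta_j$ are i.i.d. and centered, with variance $s^2<\frac12$ and sub-Gaussian norm bounded by an absolute constant. By the central limit theorem and uniform integrability, $\mathbb E\,p_\ell(v_0+\zeta_1)\le v_0-4\delta$ for large $M$. Apply the sub-Gaussian Hoeffding inequality to the first two conditions and Bernstein's inequality to the third. Each fails with probability at most $2e^{-c'n}$, where $c'>0$ depends only on $\varepsilon$.

For the fourth condition we use [15, Theorem 5.39]. It states that if a $b\times k$ matrix has independent sub-Gaussian rows $\psi$ with $\mathbb E\psi\psi^\top=I$, then all its singular values lie within $C_2\sqrt k+t$ of $\sqrt b$ with probability at least $1-2e^{-c_2t^2}$. The constants depend only on the sub-Gaussian norm of the rows.

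Apply this with $\psi=(\chi,\omega)$, $k=n+1$ and $t=\sqrt n$. For large $M$, the batch average of $\psi\psi^\top$ is within $\mu$ of $I$, except with probability $2e^{-c_2n}$. The vector $a$ is a linear image of $\psi$ under a map of norm $\sqrt\beta$, so the fourth condition follows.

After increasing $M$ again, a batch is good with probability at least $1-e^{-cn}$.

**Step 5: A trapping region.** Let
$$\mathcal T=\big\{x:\ 0\le\bar x\le v_0-2\delta,\ \ \|x^\perp\|\le B\sqrt n\big\},$$
which contains $0$. Suppose that $x\in\mathcal T$ and the batch is good. Then $\|y\|\le\|x\|\le(v_0+B)\sqrt n$, so
$$\|\rho\|\le\mu(v_0+B+1)\sqrt n=\frac\delta\ell\sqrt n .$$
Since $p$ is nondecreasing and $\widehat\chi\le2$, equation (16) gives $0\le z_j\le p(v_0+\zeta_j+\rho_j)$. Consequently
$$0\le\bar z\le\frac1n\sum_jp_\ell(v_0+\zeta_j)+\frac{\ell\|\rho\|}{\sqrt n}\le v_0-2\delta .$$
Also $p(w)\le|w|+\frac12$, so $\|z\|\le(v_0+2)\sqrt n=\frac12B\sqrt n$. As $\gamma\lambda/(1+\gamma\lambda)\le\frac12$, equation (15) shows that $x^+\in\mathcal T$.

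With probability at least $1-Te^{-cn}$, the first $T$ batches are all good. Then $\bar z_t\le v_0$ for $1\le t\le T$. By (13) and (14),
$$H(z_t)\ge\frac{d^2}2-\kappa dmn\bar z_t\ge\Big(1-\frac{3\varepsilon}4\Big)H_b-\frac{\delta v_0n}{\gamma}.$$
Since $H_b\ge s_*^2Mn/(2\gamma)$, the last term is at most $\varepsilon H_b/4$ for large $M$. This proves (iii).

**Step 6: Exact and variance-reduced gradients.** If $x=0$, then $y=0$ and $-\gamma\nabla H(0)=\kappa\delta\mathbf 1$. Since $\kappa\delta<\frac12$, the exact iteration gives $z=x^+=0$. Each of the four variance-reduced estimators returns exactly $\nabla H(0)$ as long as its current and stored points are all $0$. By induction, their iterates also remain at $0$. Finally, $H(0)=d^2/2\ge(1-\varepsilon)H_b$ by (13). This proves (iv). ∎
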